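# Semiparametric Identification and Fisher Information in Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escanciano (2022) classified linear functionals in models that are linear in a nonparametric parameter. A functional is regularly identified, irregularly identified or unidentified according to whether its gradient lies in the range of the adjoint score operator, only in the closure of that range, or outside the closure. This paper extends the classification to nonlinear models and nonlinear functionals, at all parameter values outside a meagre set. I first show that the closure condition is necessary for local identification, whatever the degree of ill-posedness and on closed convex parameter spaces that need not have an interior. I then obtain the full three-way classification for a class containing linear, parametric, well-posed and mildly ill-posed models. The nonparametric parameter may be unidentified. Generically, a positive generalized Fisher information identifies the whole parameter at any order below three, compared with two in earlier work. Counterexamples show that this threshold is sharp, and that information alone cannot decide identification in all smooth models.

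**Keywords:** Local Identification; Irregular Identification; Nonlinear Models; Fisher Information.

**JEL classification:** C14; C18; C35.

## 1. Introduction

Many economic models determine some features of a structural parameter and leave others undetermined. When the density of the data and the feature of interest are both linear in the parameter, Escanciano (2022, Theorem 4.1) tells us which features are which.¹ Let $S$ be the score operator and $r$ the gradient of the functional. The functional is regularly identified iff $r\in\mathcal R(S^*)$, irregularly identified iff $r\in\overline{\mathcal R(S^*)}\setminus\mathcal R(S^*)$, and unidentified otherwise.

That paper confines the theorem to linear models because both of its directions can fail elsewhere. A parameter with a zero score may be identified by higher-order terms (Sargan 1983). Conversely, in infinite dimensions curvature may destroy identification even though the score operator is injective (Chen, Chernozhukov, Lee and Newey 2014). In parametric models the first problem is exceptional. Rothenberg (1971) shows that it cannot occur where the information matrix has locally constant rank, which is an open dense set. Infinite-dimensional rank theorems require a closed range or tame inverses. They do not cover general score operators, which are often compact.

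This paper shows that the classification nevertheless extends to nonlinear models, at parameter values that are generic in the sense of Baire category. There are two main results.

Theorem 4.1 establishes necessity. At a generic parameter, $r\notin\overline{\mathcal R(S^*)}$ implies that every neighborhood contains observationally equivalent parameters that give the functional a whole interval of values. The theorem also gives the exact first-order size of the local identified set. It uses one derivative and a compactness condition, and places no restriction on the spectrum of $S$. In its general form it allows binding positivity or shape constraints.

Theorem 4.2 establishes the complete classification. Its main additional requirement is that the parameter be locally identified within one complement of the kernel of $S$. This is automatic in linear models and in models with closed range, and it follows from standard smoothness conditions in mildly ill-posed models. The kernel may be infinite-dimensional and may move with the parameter. Escanciano's theorem is the linear case.

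Two further results give sufficient conditions of a different kind. Generically, a positive generalized Fisher information of any order $\rho<3$ identifies the whole parameter, whereas the arguments of Chen et al. (2014) stop at $\rho=2$ unless the second derivative vanishes. Also generically, a positive efficient information identifies a Euclidean parameter when the model is quadratic in the nuisance parameter. Earlier results on unrestricted neighborhoods require linearity in it.

The extension is generic rather than universal, and its sufficiency half is conditional. Neither qualification can be removed. In particular, I exhibit two smooth models with the same information operator at every parameter value, and a functional with positive information that is globally identified in one and nowhere locally identified in the other.

Section 2 discusses earlier work, and Section 3 introduces the setting and two examples. Section 4 contains the main results, and Section 5 specializes to semiparametric models. Section 6 works out the examples, and Section 7 concludes. All proofs are in the Appendix.

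¹ Numbered results of that paper refer to its version of September 25, 2019.

## 2. Literature Review

The equivalence between positive information and $r\in\mathcal R(S^*)$ is due to van der Vaart (1991). Pérez-Izquierdo (2026) extends it to normed spaces. These results concern the linearized model and do not decide identification. Necessary and sufficient conditions for identification of functionals are available under linearity. Besides Escanciano (2022), see Severini and Tripathi (2006) for instrumental variables and Navjeevan, Pinto and Santos (2023) for potential outcomes under convex restrictions. Graham and Rotnitzky (2026) study local inference on functionals defined by linear inverse problems.

For nonlinear infinite-dimensional models the closest paper is Chen et al. (2014). Their conditions are sufficient but not necessary, and they set aside Euclidean parameters with singular information. Escanciano (2022, Section 5 and Supplement) gives sufficient conditions that allow for irregularity. Related conditions for inverse problems appear in Hanke, Neubauer and Scherzer (1995) and Stefanov and Uhlmann (2009). I use a condition of this type in Proposition 4.1, but only transversally to the kernel. Kuchment and Steinhauer (2014) obtain generic injectivity of linearizations for analytic Fredholm families. No analyticity or Fredholm property is assumed here.

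Theorem 4.1 is a relative of Lyusternik's tangent space theorem, which requires a surjective derivative (see Ioffe 2015), and of the rank theorem, which requires a closed range (see Blot 2017). In the closed-range case the rank theorem offers another route to Theorem 4.2. The continuity condition used below resembles the finite-dimensional constraint qualification of Andreani, Martínez, Ramos and Silva (2016).

Three tools in the proofs are borrowed. The construction of approximate paths is standard for differential inclusions (Aubin and Cellina 1984). The separation argument is the usual duality for moduli of continuity (see Polyanskiy and Wu 2019). Linearization at a midpoint is the device that settles the Jacobian conjecture for quadratic maps (see Bass, Connell and Wright 1982).

## 3. Setting and Examples

The model is $\{\mathbb P_\lambda:\lambda\in\Lambda\}$, where $\Lambda$ is a nonempty closed convex subset of a real Banach space $\mathbf H$. The functional of interest is $\phi:\Lambda\to\mathbb R$. The results for nonlinear models are local, so they apply to an open subset of a separable space after covering it with countably many balls.

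I describe the model by a *reduced form*. This is a map $m$ from $\Lambda$ into a real Hilbert space $\mathbf Y$ such that $m(\lambda)=m(\lambda')$ iff $\mathbb P_\lambda=\mathbb P_{\lambda'}$. Put $F=(m,\phi)$.

**Assumption 1.** There are bounded linear maps $S_\lambda:\mathbf H\to\mathbf Y$ and $r_\lambda:\mathbf H\to\mathbb R$, continuous in $\lambda\in\Lambda$ in operator norm, such that $\dot F_\lambda=(S_\lambda,r_\lambda)$ satisfies
$$F(\lambda+b)-F(\lambda)=\int_0^1\dot F_{\lambda+tb}\,b\,dt\qquad\text{whenever }\lambda,\ \lambda+b\in\Lambda .$$

If $f_\lambda$ is the density and $m(\lambda)=2f_\lambda^{1/2}$, then $S_\lambda$ is the score operator up to an isometry, and $\|S_\lambda b\|^2$ is the Fisher information in direction $b$. Any reduced form giving an equivalent seminorm serves equally well. The choice $m(\lambda)=f_\lambda/f_{\lambda_0}\in L_2(\mathbb P_{\lambda_0})$ is the one Escanciano uses for linear models. Here too, "linear" means affine.

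The feasible directions at $\lambda$ and the Fisher information for $\phi$ are
$$B_\lambda=\{b:\lambda+b\in\Lambda,\ \|b\|\le1\},\qquad I_\phi(\lambda)=\inf_{b\in B_\lambda}\frac{\|S_\lambda b\|^2}{|r_\lambda(b)|^2}.$$
In all such infima, directions with a zero denominator are omitted, and $\inf\emptyset=\infty$. The symbols $\mathcal N$ and $\mathcal R$ denote kernel and range, and $S_\lambda^*g$ is the functional $b\mapsto\langle g,S_\lambda b\rangle$.

**Definition (Identification).** $\phi(\lambda_0)$ is *locally identified* if $\phi(\lambda)=\phi(\lambda_0)$ for all $\lambda\in\Lambda$ in some ball around $\lambda_0$ that satisfy $m(\lambda)=m(\lambda_0)$. Identification is *regular* if $I_\phi(\lambda_0)>0$ and *irregular* otherwise. Local identification of $\lambda_0$, or of a subvector, is defined in the same way.

**Definition (Genericity).** A statement holds at *generic* $\lambda_0$ if it holds outside a countable union of nowhere dense subsets of $\Lambda$.

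By Baire's theorem, the points at which countably many generic statements all hold are dense.

**Example 1:** *Willingness to Pay with Latent Types.* A respondent is assigned a bid $V\in[0,1]$ and a survey design $X\in\{1,\dots,K\}$, and gives a binary answer $Y$. There are $J$ latent types, whose willingness to pay has distribution functions $G=(G_1,\dots,G_J)$. The model is
$$\mathbb P(Y=1\mid V=v,X=x)=\Psi_x(v,\theta,G(v)),$$
with $\Psi$ known. The vector $\theta$ may contain type shares, misreporting rates or peer effects. The parameter $\lambda=(\theta,G)$ is often unidentified, and the question is whether the median of $G_1$ is identified. ▲

**Example 2:** *Gaussian Sequences.* One observes $Z_j=m_j(\lambda)+\varepsilon_j$ for $j\ge1$, with independent standard normal errors and $m(\lambda)\in\ell_2$. Then $m$ is a reduced form and $\|S_\lambda b\|^2$ is exactly the Fisher information. These models supply the counterexamples. ▲

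## 4. Nonlinear Nonparametric Models

The next condition turns approximate observational equivalence into exact equivalence.

**Assumption 2.** There is a Hausdorff vector topology $\tau$ on $\mathbf H$ such that, for each $\lambda\in\Lambda$:

1. $B_\lambda$ is $\tau$-compact;
2. $\phi$ is $\tau$-continuous on $\lambda+B_\lambda$;
3. if a net $\lambda_\alpha$ in $\lambda+B_\lambda$ has $\tau$-limit $\lambda'$ and $m(\lambda_\alpha)\to m(\lambda)$, then $m(\lambda')=m(\lambda)$.

If $\Lambda$ is compact, this follows from Assumption 1 with the norm topology. If $\mathbf H$ is a Hilbert space, it holds with the weak topology whenever $m$ and $\phi$ are weakly continuous on bounded sets. That includes every linear model on a Hilbert space.

To allow for binding constraints, define
$$\kappa^\pm(\lambda)=\inf_{g\in\mathbf Y}\ \sup_{b\in B_\lambda}\ \{\pm r_\lambda(b)-\langle g,S_\lambda b\rangle\}\ \ge 0. \tag{1}$$
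If $\Lambda$ contains the closed ball of radius $c\in(0,1]$ around $\lambda$, then
$$c\,\operatorname{dist}(r_\lambda,\mathcal R(S^*_\lambda))\le\kappa^\pm(\lambda)\le\operatorname{dist}(r_\lambda,\mathcal R(S^*_\lambda)). \tag{2}$$
So at an interior point the infima in (1) are zero iff $r_\lambda\in\overline{\mathcal R(S_\lambda^*)}$. They are zero and attained iff $r_\lambda\in\mathcal R(S_\lambda^*)$.

**Definition (Stability).** $\lambda_0$ is *stable* if $\kappa^+$ and $\kappa^-$ are continuous at $\lambda_0$.

When $\Lambda=\mathbb R^d$, every point at which the information matrix has locally constant rank is stable. For $0<\delta\le1$, the centered local identified set is
$$\Phi_\delta=\{\phi(\lambda)-\phi(\lambda_0):\ \lambda\in\lambda_0+\delta B_{\lambda_0},\ m(\lambda)=m(\lambda_0)\}.$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. A generic $\lambda_0$ is stable, and at every stable $\lambda_0$:*

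*(i) $\delta^{-1}\Phi_\delta\to[-\kappa^-(\lambda_0),\kappa^+(\lambda_0)]$ in Hausdorff distance as $\delta\downarrow0$.*

*(ii) If $\kappa^+(\lambda_0)+\kappa^-(\lambda_0)>0$, then every $\Phi_\delta$ contains a nondegenerate interval, and $\phi(\lambda_0)$ is not locally identified.*

*(iii) If $\phi(\lambda_0)$ is locally identified, then both infima in (1) are zero, and identification is regular iff both are attained.*

*If $m$ and $\phi$ are linear, then (i)–(iii) hold at every $\lambda_0$, and $\kappa^\pm(\lambda_0)=0$ implies global identification.*

Thus identification through higher-order terms is exceptional in infinite dimensions too, even in severely ill-posed models. Applying the theorem to coordinates gives the necessity half of Rothenberg's theorem.

**Corollary 4.1.** *Let $\mathbf H$ be a separable Hilbert space, and let $m$ satisfy Assumptions 1 and 2 with the weak topology. At generic $\lambda_0$, local identification of $\lambda_0$ implies $\mathcal N(S_{\lambda_0})\cap B_{\lambda_0}=\{0\}$. At an interior point, this says that the information operator $S_{\lambda_0}^*S_{\lambda_0}$ is injective.*

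**Remark 1.** "Generic" cannot be replaced by "almost every." Let $D\subset\mathbb R$ be closed, nowhere dense and of positive measure, and put $m(\lambda)=\int_0^\lambda\operatorname{dist}(s,D)\,ds$. This model is globally identified, but its score vanishes on $D$.

I now turn to sufficiency. When $\mathbf H$ is a Hilbert space, let $\Pi_\lambda$ be the orthogonal projection onto $\mathcal N(S_\lambda)$.

**Assumption 3.** $\mathbf H$ is a Hilbert space, $\tau$ is its weak topology, and:

(i) the set $\{\Pi_\lambda:\lambda\in\operatorname{int}\Lambda\}$ is separable in operator norm;

(ii) for each $\lambda\in\operatorname{int}\Lambda$ there is a closed subspace $E$, with $\mathbf H=\mathcal N(S_\lambda)\oplus E$, such that $m(\lambda+b)\ne m(\lambda)$ for all sufficiently small nonzero $b\in E$.

The assumption does not involve $\phi$. The complement $E$ need not be orthogonal, and nothing in (ii) has to be uniform in $\lambda$.

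**Theorem 4.2.** *Let Assumptions 1–3 hold. At generic $\lambda_0\in\operatorname{int}\Lambda$, with $S=S_{\lambda_0}$ and $r=r_{\lambda_0}$:*

*(i) $\phi(\lambda_0)$ is locally regularly identified iff $r\in\mathcal R(S^*)$;*

*(ii) $\phi(\lambda_0)$ is locally irregularly identified iff $r\in\overline{\mathcal R(S^*)}\setminus\mathcal R(S^*)$;*

*(iii) $\phi(\lambda_0)$ is not locally identified iff $r\notin\overline{\mathcal R(S^*)}$.*

The proof takes any nearby parameter equivalent to $\lambda_0$ and moves it into $\lambda_0+E$ without changing $m$ or $\phi$. The next result gives primitive conditions for Assumption 3.

**Proposition 4.1.** *Let Assumption 1 hold on a Hilbert space. Parts (i) and (ii) of Assumption 3 hold if $m$ is linear. If $\mathbf H$ is separable, part (i) also holds when $\Pi_\lambda$ is norm continuous in $\lambda$, or when each $S_\lambda$ has a finite-dimensional kernel or a closed range. Part (ii) holds at $\lambda$ if $S_\lambda$ has closed range. More generally, it holds if there are a norm $\|\cdot\|_w$, a bounded projection $P$ onto $\mathcal N(S_\lambda)$ and a constant $C$ such that*
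$$\|b-Pb\|_w\le C\|S_\lambda b\|\ \text{ for all }b,\qquad \|m(\lambda+b)-m(\lambda)-S_\lambda b\|=o(\|b\|_w)\ \text{ as }\|b\|\to0. \tag{3}$$

Condition (3) is what I mean by mild ill-posedness. In a Sobolev scale, suppose the first inequality holds for the $H^{-a}$ norm and the remainder is $O(\|b\|_{H^t}^2)$. Interpolation gives $\|b\|_{H^t}^2\lesssim\|b\|_{H^{-a}}\|b\|_{H^{2t+a}}$, so (3) holds on $\mathbf H=H^s$ for every $s\ge2t+a$.

**Remark 2.** The proof of Theorem 4.2 gives two refinements.

(a) Without Assumption 3(ii), the following holds at generic interior $\lambda_0$, for every closed complement $E$ of the kernel. The functional is locally identified iff $r\in\overline{\mathcal R(S^*)}$ and it is locally identified within $\lambda_0+E$.

(b) Genericity can be replaced by a condition at a given interior point. It suffices that $\Pi_\lambda$ be norm continuous at $\lambda_0$, and that $r_\lambda\in\overline{\mathcal R(S^*_\lambda)}$ either fail at $\lambda_0$ or hold near $\lambda_0$.

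**Remark 3.** In a linear model every interior point satisfies Remark 2(b), and local and global identification coincide. Escanciano's Assumption 1(iii), read on the closed tangent space, allows that space to be used as the parameter space. His Theorem 4.1 is therefore the linear case of Theorem 4.2. Theorem 4.1 above covers closed convex parameter spaces for which his Assumption 1(iii) fails.

### 4.1. Generalized Information and Curvature

Without Assumption 3, the generalized Fisher information still restricts the identified set. For $\rho\ge1$, with the normalization of Escanciano (2022, Theorem 4.4), let
$$I_{\phi,\rho}(\lambda)=\inf_{b\in B_\lambda}\frac{\|S_\lambda b\|^2}{|r_\lambda(b)|^{2\rho}},\qquad I_\rho(\lambda)=\inf_{b\in B_\lambda}\frac{\|S_\lambda b\|^2}{\|b\|^{2\rho}}.$$
The second quantity concerns the whole parameter. For $\rho>1$ it can be positive in an ill-posed model when $\Lambda$ is a smoothness class.

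**Assumption 4.** There is a constant $L$ such that, whenever $\lambda,\lambda+b\in\Lambda$, the map $t\mapsto F(\lambda+tb)$ has a continuous third derivative on $[0,1]$ of norm at most $L\|b\|^3$.

**Theorem 4.3.** *Let Assumptions 1 and 4 hold.*

*(i) Fix $\rho\ge1$. At generic $\lambda_0$, if $I_{\phi,\rho}(\lambda_0)>0$, then $\operatorname{diam}\Phi_\delta=O(\delta^{1+2/\rho})$.*

*(ii) At generic $\lambda_0$, if $I_\rho(\lambda_0)>0$ for some $\rho<3$, then $\lambda_0$ is locally identified.*

At a generic point, positive information persists in a neighborhood. One can then linearize halfway between two equivalent parameters, where the second-order terms cancel. Section 6.2 shows that the exponent in (i) and the threshold in (ii) are sharp.

## 5. Semiparametric Models

Let $\lambda=(\theta,\eta)$ with $\theta\in\mathbb R^p$, and write $S_\lambda b=\dot l_\theta b_\theta+\dot l_\eta b_\eta$. For scalar $\theta$, Escanciano (2022, Proposition 5.1) expresses the linearized identification condition in terms of $\dot l_\theta$ and $\dot l_\eta$. The results above turn this into a statement about identification itself.

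**Corollary 5.1.** *Let $\mathbf H$ be a Hilbert space, let $\phi(\lambda)=\theta\in\mathbb R$, and let Assumptions 1 and 2 hold. At generic interior $\lambda_0$, $\theta_0$ is not locally identified if $\dot l_\theta\in\mathcal R(\dot l_\eta)$. Under Assumption 3 it is locally identified otherwise, and identification is irregular iff $\dot l_\theta\in\overline{\mathcal R(\dot l_\eta)}$.*

For regular identification, an algebraic condition can replace Assumptions 2 and 3. Put $I_\theta(\lambda)=\inf_{b\in B_\lambda}\|S_\lambda b\|^2/|b_\theta|^2$.

**Assumption 5.** There is a constant $L$ such that, whenever $\lambda,\lambda+b\in\Lambda$, the map $t\mapsto m(\lambda+tb)$ has a continuous third derivative on $[0,1]$ of norm at most $L|b_\theta|\,\|b\|^2$.

This holds if $m$ has bounded continuous third derivatives and is a polynomial of degree at most two in $\eta$. Densities generated by two independent unobservables with unknown distributions have this polynomial structure.

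**Theorem 5.1.** *Let $m$ satisfy Assumptions 1 and 5. At generic $\lambda_0$, $\theta_0$ is locally regularly identified iff $I_\theta(\lambda_0)>0$.*

The nuisance parameter may be unidentified or severely ill-posed. For models linear in $\eta$, the corresponding result holds without genericity (Chen et al. 2014, Theorem 7). For quadratic models genericity is needed. To see this, take $\eta\in\ell_2$ and
$$m(\theta,\eta)=\big(\theta-\|\eta\|^2,\ (\eta_j(\eta_j-2^{-j}))_{j\ge1}\big).$$
Then $I_\theta(0)\ge1$, but $(4^{-j},2^{-j}e_j)$ is equivalent to $0$ for every unit coordinate vector $e_j$. For cubic models the conclusion fails even generically, by Proposition 6.3.

## 6. Examples

### 6.1. Willingness to Pay with Latent Types

In Example 1, let $\Theta\subset\mathbb R^p$ be open and let $\Psi:[0,1]\times\Theta\times(0,1)^J\to(0,1)^K$ be infinitely differentiable. Suppose the density of $(V,X)$ is known and bounded away from zero and infinity. Take $\mathbf H=\mathbb R^p\times H^2([0,1];\mathbb R^J)$. The parameter space is the open set on which $\theta\in\Theta$, $0<G_j<1$ and $G_j'>0$ on $[0,1]$, and $G_1(0)<1/2<G_1(1)$.

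The functional is the median $q=G_1^{-1}(1/2)$. Let $A(v)$ and $C(v)$ be the derivatives of $\Psi$ with respect to $G$ and $\theta$, evaluated at $(v,\theta,G(v))$. With $A^+$ the Moore–Penrose inverse, put
$$\Sigma=\int_0^1C(v)^\top\{I-A(v)A^+(v)\}C(v)\,dv .$$

**Proposition 6.1.** *The median is never regularly identified. At a generic parameter:*

*(i) It is not locally identified if some $(a,h)\in\mathbf H$ satisfies $Ca+Ah=0$ and $h_1(q)\ne0$.*

*(ii) If $\partial\Psi/\partial G$ has constant rank, it is locally identified iff $e_1^\top$ is in the row space of $A(q)$ and $e_1^\top A^+(q)C(q)$ is in the row space of $\Sigma$.*

Part (i) needs no rank condition. Part (ii) reduces the question to two matrix conditions, even when $J>K$ and the kernel is infinite-dimensional. For $J=K=1$ and $\Psi=G$ both conditions hold, in agreement with Escanciano's finding that the median is irregularly identified.

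### 6.2. Gaussian Sequences

Let $\Lambda=\ell_2$ and $\phi(\lambda)=\sum_jc_j\lambda_j$, with $c\in\ell_2$ and all $c_j>0$. Consider
$$m^A(\lambda)=(4^{-j}\lambda_j)_{j\ge1},\qquad m^B(\lambda)=\big(8^{-j}\cos(2^j\lambda_j),\ 8^{-j}\sin(2^j\lambda_j)\big)_{j\ge1}.$$

**Proposition 6.2.** *Both models satisfy Assumptions 1, 2, 3(i) and 4, and they have the same injective information operator at every $\lambda$. The functional is globally identified in model A and nowhere locally identified in model B. Moreover, at every point of model B:*

*(i) If $c_j=4^{-j}/j$, then $I_\phi>0$ and $\operatorname{diam}\Phi_\delta\gtrsim\delta^3/\log(1/\delta)$ as $\delta\downarrow0$.*

*(ii) If $c_j=4^{-j/\rho}$ with $\rho>1$, then $I_{\phi,\rho}>0$ and $\operatorname{diam}\Phi_\delta\gtrsim\delta^{1+2/\rho}$.*

The counterexamples of Chen et al. (2014) and Escanciano (2022) are stated at one parameter value. Here the failure occurs everywhere. No criterion that uses only $\phi$ and the information operators can therefore characterize identification in all smooth models, even generically.

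For the second construction, regard $\ell_2(\mathbb C)$ as a real space. Let $D=\{z\in\mathbb C:|z-1|\le0.9\}$, and let $\Lambda_D=\prod_{j\ge1}2^{-j}D$, a compact convex set.

**Proposition 6.3.** *(i) For $m(z)=(z_j^3)_j$ on $\Lambda_D$, $I_3$ is bounded away from zero, but a generic $z$ is not locally identified.*

*(ii) For $m(\theta,z)=(\theta-\sum_j8^{-j}\operatorname{Im}z_j,\ (z_j^3)_j)$ on $\mathbb R\times\Lambda_D$, $I_\theta$ is bounded away from zero, but generically $\theta$ is not locally identified.*

## 7. Conclusions

At generic parameter values, the range of the adjoint score operator governs local identification well beyond linear models. A gradient outside the closure of the range implies an interval of observationally equivalent values, whatever the degree of ill-posedness. A gradient inside the closure implies identification once curvature is controlled transversally to the kernel, and some control of this kind is unavoidable.

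Two limitations remain. A meagre set may contain parameter values of economic interest, and at those one must check stability or Remark 2(b) directly. In addition, Theorem 4.2 concerns interior points. I do not know whether it has a full counterpart under binding constraints, or whether Assumption 3(i) can be dropped.

## 8. Appendix: Proofs of Main Results

The three lemmas use only Assumption 1. For $u\in\mathbf H^*$, write $\sigma_\lambda(u)=\sup_{b\in B_\lambda}u(b)\ge0$.

**Lemma A.1.** *The functions $\kappa^\pm$, $I_{\phi,\rho}$, $I_\rho$ and $I_\theta$ are upper semicontinuous on $\Lambda$. Each is continuous at generic points, as a function into $[0,\infty]$.*

**Proof.** Let $b\in B_\lambda$, $\lambda'\in\Lambda$ and $d=\|\lambda-\lambda'\|$. Put $b'=(b+\lambda-\lambda')/(1+d)$. Then $\|b'\|\le1$, and $\lambda'+b'$ lies on the segment from $\lambda'$ to $\lambda+b$. Hence $b'\in B_{\lambda'}$, and $\|b'-b\|\le2d$.

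As $\lambda'\to\lambda$, each information ratio evaluated at $(\lambda',b')$ tends to its value at $(\lambda,b)$. This gives upper semicontinuity of the informations. Using the construction in both directions also gives
$$|\sigma_\lambda(u)-\sigma_{\lambda'}(u')|\le\|u-u'\|+2d\|u\|.$$
So $\kappa^\pm$ is an infimum of continuous functions, and is upper semicontinuous.

If $h$ is upper semicontinuous, each set $\{h\ge s\}$ is closed, so its boundary relative to $\Lambda$ is nowhere dense. Outside the union of these boundaries over rational $s$, the function $h$ is also lower semicontinuous. ∎

**Lemma A.2.** *Fix $\lambda$ and drop it from the notation.*

*(i) If $a<\kappa^\pm$ and $\epsilon>0$, some $b\in B$ has $\|Sb\|<\epsilon$ and $\pm r(b)>a$.*

*(ii) $I_\phi>0$ iff both infima in (1) are zero and attained.*

**Proof.** Consider the plus sign; the other is symmetric. Let $w(\epsilon)=\sup\{r(b):b\in B,\ \|Sb\|<\epsilon\}$. The convex set $\{(Sb,r(b)):b\in B\}$ is disjoint from the open convex set $\{(y,s):\|y\|<\epsilon,\ s>w(\epsilon)\}$. Separating them gives $(g,c)\ne0$, with $c\ge0$, such that
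$$c\,r(b)-\langle g,Sb\rangle\le c\,w(\epsilon)-\epsilon\|g\|\qquad\text{for all }b\in B.$$
Taking $b=0$ shows that $c>0$. Thus $g_\epsilon=g/c$ satisfies
$$\sigma(r-S^*g_\epsilon)+\epsilon\|g_\epsilon\|\le w(\epsilon). \tag{4}$$
In particular $\kappa^+\le w(\epsilon)$, which proves (i).

If $I_\phi>0$, then $w(\epsilon)\le C\epsilon$ for some $C$. By (4), $\|g_\epsilon\|\le C$ and $\sigma(r-S^*g_\epsilon)\le C\epsilon$. A weak cluster point $g$ of $g_\epsilon$, as $\epsilon\downarrow0$, therefore has $\sigma(r-S^*g)=0$. Conversely, if $\sigma(\pm r-S^*g_\pm)=0$, then $|r(b)|\le\max(\|g_+\|,\|g_-\|)\|Sb\|$ on $B$, so $I_\phi>0$. ∎

**Lemma A.3.** *Let $\lambda_1\in\Lambda$ and $0<T\le1$. Let $V$ be a closed convex subset of $\{v\in\mathbf H:\|v\|\le R\}$, and let $O\subset\mathbf Y\times\mathbb R$ be open and convex. Suppose that for each $\lambda\in\Lambda$ with $\|\lambda-\lambda_1\|\le RT$ there is $v\in V$ with $\lambda+v\in\Lambda$ and $\dot F_\lambda v\in O$. Then there is a path $\gamma:[0,T]\to\Lambda$ with $\gamma(0)=\lambda_1$ such that, for $0\le s<t\le T$,*
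$$\frac{\gamma(t)-\gamma(s)}{t-s}\in V,\qquad\frac{F(\gamma(t))-F(\gamma(s))}{t-s}\in\overline O,\qquad\frac{\gamma(t)-\lambda_1}{t}\in\Lambda-\lambda_1. \tag{5}$$

**Proof.** Consider the paths in $\Lambda$ that start at $\lambda_1$ and satisfy (5) on some interval $[0,u]$ with $0\le u\le T$. Order them by extension. All are $R$-Lipschitz, so the union of a chain extends continuously to the right endpoint of its domain. The extension satisfies (5), because $F$ is continuous and the three sets are closed. By Zorn's lemma there is a maximal path, defined on some $[0,u]$.

Suppose $u<T$. Put $\lambda=\gamma(u)$ and choose $v$ as in the hypothesis. By continuity there is $h_0\in(0,T-u]$ such that $\dot F_{\lambda+hv}v\in O$ for $0\le h\le h_0$. Define $\gamma(u+h)=\lambda+hv$.

The first two conditions in (5) hold on $[u,u+h_0]$, the second by Assumption 1. By convexity they also hold for $s<u<t$. Finally, $\Lambda-\lambda_1$ is convex and contains $0$, so
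$$\gamma(u+h)-\lambda_1=(1-h)(\lambda-\lambda_1)+h(\lambda+v-\lambda_1)\in\{(1-h)u+h\}(\Lambda-\lambda_1)\subset(u+h)(\Lambda-\lambda_1).$$
This contradicts maximality. ∎

**Proof of Theorem 4.1.** Generic points are stable by Lemma A.1.

*Upper bound.* Let $b\in B_{\lambda_0}$ satisfy $m(\lambda_0+\delta b)=m(\lambda_0)$. For fixed $g$, Assumption 1 applied to $\phi-\langle g,m\rangle$ gives
$$\phi(\lambda_0+\delta b)-\phi(\lambda_0)=\delta\,(r_{\lambda_0}-S_{\lambda_0}^*g)(b)+o(\delta), \tag{6}$$
uniformly in $b$. Taking the supremum over $b$, letting $\delta\downarrow0$, and then minimizing over $g$ yields $\limsup\delta^{-1}\sup\Phi_\delta\le\kappa^+(\lambda_0)$.

*Lower bound.* Suppose that $a>0$, and that $\kappa^+>a$ at all points of $\Lambda$ within distance $\delta\le1$ of $\lambda_0$. I claim that
$$[0,a\delta]\subset\Phi_\delta. \tag{7}$$
Fix $\epsilon>0$. By Lemma A.2(i), Lemma A.3 applies with $\lambda_1=\lambda_0$, $T=\delta$, $V$ the closed unit ball, and $O=\{(y,s):\|y\|<\epsilon,\ s>a\}$. The resulting path stays in $\lambda_0+\delta B_{\lambda_0}$ and satisfies
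$$\|m(\gamma(t))-m(\lambda_0)\|\le\epsilon,\qquad\phi(\gamma(\delta))\ge\phi(\lambda_0)+a\delta .$$
Given $c\in[0,a\delta]$, the intermediate value theorem provides a point $\lambda_\epsilon$ on the path with $\phi(\lambda_\epsilon)=\phi(\lambda_0)+c$. By Assumption 2, as $\epsilon\downarrow0$ a subnet converges to some $\lambda'\in\lambda_0+\delta B_{\lambda_0}$ with $m(\lambda')=m(\lambda_0)$ and $\phi(\lambda')=\phi(\lambda_0)+c$. This proves (7).

At a stable point, (7) holds for every $a\in(0,\kappa^+(\lambda_0))$ and all small $\delta$. Both bounds apply equally to $-\phi$. Since $\Phi_\delta$ contains $0$ and increases with $\delta$, parts (i) and (ii) follow. Part (iii) follows from (ii) and Lemma A.2(ii).

In the linear case, use the path $\gamma(t)=\lambda_0+tb$, with $b$ given by Lemma A.2(i) at $\lambda_0$. Stability is then unnecessary. Moreover (6) has no remainder, so $\kappa^\pm(\lambda_0)=0$ gives $\Phi_1=\{0\}$. Any parameter equivalent to $\lambda_0$ can be shrunk toward $\lambda_0$ into $\lambda_0+B_{\lambda_0}$, so identification is global. ∎

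**Proof of Corollary 4.1.** Let $\{e_j\}$ be an orthonormal basis. A generic $\lambda_0$ is stable for all the functionals $\langle e_j,\cdot\rangle$. If $\lambda_0$ is locally identified, each of them has $\kappa^\pm(\lambda_0)=0$. For $b\in\mathcal N(S_{\lambda_0})\cap B_{\lambda_0}$, definition (1) then gives $\pm\langle e_j,b\rangle\le0$ for all $j$. Hence $b=0$. ∎

**Proof of Theorem 4.2 and Remark 2.** Let
$$\mathcal Z=\{\lambda\in\operatorname{int}\Lambda:r_\lambda\in\overline{\mathcal R(S_\lambda^*)}\}=\{\lambda\in\operatorname{int}\Lambda:\mathcal N(S_\lambda)\subset\mathcal N(r_\lambda)\}.$$
By (2) and Theorem 4.1, the functional is not locally identified at stable interior points outside $\mathcal Z$. By Lemma A.2(ii), an interior point has $I_\phi>0$ iff $r\in\mathcal R(S^*)$. It remains to prove local identification at all points of $\mathcal Z$ outside a meagre set.

*Step 1: the exceptional set.* Let $\{Q_i\}$ be a countable dense subset of the set in Assumption 3(i), and put
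$$\mathcal Z_{ik}=\{\lambda\in\mathcal Z:\|\Pi_\lambda-Q_i\|<1/k\}.$$
Discard the boundaries of the countably many closed sets $\overline{\mathcal Z_{ik}}$, and let $\lambda_0\in\mathcal Z$ be any remaining point.

Write $N_0=\mathcal N(S_{\lambda_0})$. Let $E$ be a closed complement of $N_0$, and let $P$ be the projection onto $N_0$ along $E$, which is bounded by the closed graph theorem. Choose an integer $k>4\|P\|$, and then $i$ with $\lambda_0\in\mathcal Z_{ik}$. Since $\lambda_0$ was not discarded, $\overline{\mathcal Z_{ik}}$ contains the closed ball $U$ of radius $\delta$ around $\lambda_0$ for all sufficiently small $\delta\le1$. Fix such a $\delta$.

*Step 2: directions.* For $\lambda'\in\mathcal Z_{ik}$, let $W$ be the restriction of $P\Pi_{\lambda'}$ to $N_0$. On $N_0$,
$$\|W-I\|\le\|P\|\,\|\Pi_{\lambda'}-\Pi_{\lambda_0}\|\le1/2,$$
so $W$ is invertible and $\|W^{-1}\|\le2$. Given $b\in\mathbf H$, set $v=\Pi_{\lambda'}W^{-1}Pb$. Then $Pv=Pb$. Therefore, with $M=2\|P\|$,
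$$v\in V_b:=\{v\in b+E:\|v\|\le M\|b\|\}.$$
Also $S_{\lambda'}v=0$, and $r_{\lambda'}(v)=0$ because $\lambda'\in\mathcal Z$.

Every $\lambda\in U$ is a limit of such points $\lambda'$, and $\|\dot F_\lambda v\|\le M\|b\|\,\|\dot F_\lambda-\dot F_{\lambda'}\|$. Hence for every $\lambda\in U$, $b\in\mathbf H$ and $\epsilon>0$, some $v\in V_b$ has $\|\dot F_\lambda v\|<\epsilon$.

*Step 3: moving into $\lambda_0+E$.* Suppose $m(\lambda_1)=m(\lambda_0)$, and that $b=\lambda_0-\lambda_1$ satisfies $(2M+1)\|b\|\le\delta$. If $\|\lambda-\lambda_1\|\le M\|b\|$ and $v\in V_b$, then both $\lambda$ and $\lambda+v$ lie in $U\subset\Lambda$. So Lemma A.3 applies with $T=1$, $V=V_b$, and $O$ the open ball of radius $\epsilon$ around zero. The endpoint $\lambda_\epsilon=\gamma(1)$ satisfies
$$\lambda_\epsilon\in\lambda_1+V_b\subset(\lambda_0+E)\cap U,\qquad\|F(\lambda_\epsilon)-F(\lambda_1)\|\le\epsilon .$$
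The set $\lambda_1+V_b$ is weakly compact and contained in $\lambda_0+B_{\lambda_0}$. By Assumption 2, it contains a point $\lambda_2$ with $m(\lambda_2)=m(\lambda_0)$ and $\phi(\lambda_2)=\phi(\lambda_1)$.

If $E$ is the complement in Assumption 3(ii) and $\delta$ is small enough, then $\lambda_2=\lambda_0$. Hence $\phi(\lambda_1)=\phi(\lambda_0)$, which proves the theorem.

For Remark 2(a), note that the exceptional set does not depend on $E$, and that the last step needs only $\phi(\lambda_2)=\phi(\lambda_0)$. For Remark 2(b), suppose $\Pi_\lambda$ is norm continuous at $\lambda_0$. If a neighborhood of $\lambda_0$ lies in $\mathcal Z$, Step 2 applies to all $\lambda'$ near $\lambda_0$. If $\lambda_0\notin\mathcal Z$, then $\operatorname{dist}(r_\lambda,\mathcal R(S_\lambda^*))=\|r_\lambda\Pi_\lambda\|$ is bounded away from zero near $\lambda_0$, and (2) and (7) apply. ∎

**Proof of Proposition 4.1.** If $m$ is linear, then $\Pi_\lambda$ is constant on the interior, and $E=\mathcal N(S_\lambda)^\perp$ works.

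Let $\mathbf H$ be separable. A continuous image of a subset of $\mathbf H$ is separable, and so is the set of finite-rank operators. Each $\lambda$ at which the range is closed belongs to one of the sets
$$\Lambda_k=\{\lambda:\|b-\Pi_\lambda b\|\le k\|S_\lambda b\|\text{ for all }b\},\qquad k=1,2,\dots$$
For $\lambda,\lambda'\in\Lambda_k$ we have $\|(I-\Pi_\lambda)\Pi_{\lambda'}\|\le k\|S_\lambda-S_{\lambda'}\|$, and likewise with the roles exchanged. Now
$$\Pi_\lambda-\Pi_{\lambda'}=\{(I-\Pi_{\lambda'})\Pi_\lambda\}^*-(I-\Pi_\lambda)\Pi_{\lambda'},$$
so $\Pi_\lambda$ is norm continuous on $\Lambda_k$. A countable union of separable sets is separable, which proves the claims about part (i).

Under (3), take $E=\mathcal N(P)$. For small nonzero $b\in E$,
$$\|m(\lambda+b)-m(\lambda)\|\ge\{C^{-1}-o(1)\}\|b\|_w>0 .$$
A closed range gives (3) with $P=\Pi_\lambda$ and $\|\cdot\|_w=\|\cdot\|$. ∎

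**Proof of Theorem 4.3.** Let $h$ be a Hilbert-valued function on $[0,1]$ with a continuous third derivative. Expanding $h(0)$ and $h(1)$ around $1/2$ gives
$$\|h(1)-h(0)-h'(1/2)\|\le\tfrac1{24}\sup_t\|h'''(t)\|. \tag{8}$$

(i) By Lemma A.1, at a generic point with $I_{\phi,\rho}(\lambda_0)>0$ there is $C$ such that $|r_\lambda(v)|\le C\|S_\lambda v\|^{1/\rho}$ for all $\lambda$ near $\lambda_0$ and all $v\in B_\lambda$.

Suppose $b\in B_{\lambda_0}$ and $m(\lambda_0+\delta b)=m(\lambda_0)$, with $\delta$ small. Put $\bar\lambda=\lambda_0+\delta b/2$. Since $\bar\lambda+b/2=\lambda_0+(1+\delta)b/2\in\Lambda$, we have $b/2\in B_{\bar\lambda}$. By (8) applied to $m$, $\|S_{\bar\lambda}b\|\le L\delta^2/24$. By (8) applied to $\phi$,
$$|\phi(\lambda_0+\delta b)-\phi(\lambda_0)|\le2C\delta\,(L\delta^2/48)^{1/\rho}+L\delta^3/24=O(\delta^{1+2/\rho}).$$

(ii) Since $I_\rho$ is nondecreasing in $\rho$, it suffices to consider rational $\rho<3$. By Lemma A.1, at a generic point with $I_\rho(\lambda_0)>0$ we have $I_\rho\ge c^2$ nearby, for some $c>0$. Suppose $m(\lambda_0+b)=m(\lambda_0)$ with $b$ small, and put $\bar\lambda=\lambda_0+b/2$. Then $b/2\in B_{\bar\lambda}$, and (8) gives
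$$c\,\|b/2\|^\rho\le\|S_{\bar\lambda}(b/2)\|\le L\|b\|^3/48 .$$
As $\rho<3$, this forces $b=0$ when $\|b\|$ is small enough. ∎

**Proof of Corollary 5.1.** The kernel of $S$ contains a vector with $b_\theta\ne0$ iff $\dot l_\theta\in\mathcal R(\dot l_\eta)$. So this condition is equivalent to $r\notin\overline{\mathcal R(S^*)}$. At an interior point, $I_\phi=\operatorname{dist}(\dot l_\theta,\mathcal R(\dot l_\eta))^2$. Apply Theorems 4.1 and 4.2. ∎

**Proof of Theorem 5.1.** Necessity is part of the definition of regularity. For sufficiency, Lemma A.1 shows that at a generic point with $I_\theta(\lambda_0)>0$ we have $I_\theta\ge c^2$ nearby, for some $c>0$. If $m(\lambda_0+b)=m(\lambda_0)$ with $b$ small, then (8) and Assumption 5 give
$$c\,|b_\theta|\le\|S_{\lambda_0+b/2}\,b\|\le L|b_\theta|\,\|b\|^2/24 .$$
Hence $b_\theta=0$ once $L\|b\|^2<24c$. ∎

**Proof of Proposition 6.1.** Work on a closed ball inside the parameter space, with $m(\lambda)=\Psi(\cdot,\theta,G(\cdot))\in L_2([0,1];\mathbb R^K)$. Then
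$$S_\lambda(a,h)=Ca+Ah,\qquad r_\lambda(a,h)=-h_1(q)/G_1'(q).$$
The compact embedding $H^2\subset C^1$ gives Assumptions 1 and 2 with the weak topology. At each parameter the response probabilities are bounded away from $0$ and $1$, so $\|S_\lambda b\|$ is equivalent to the Fisher seminorm.

Take $a=0$ and $h=(h_1,0,\dots,0)$, where $h_1$ is a smooth bump of height one and width $\epsilon$ at $q$. The information ratio is invariant to rescaling the direction, and here it is $O(\epsilon)$. Thus $I_\phi=0$. Part (i) follows from (2) and Theorem 4.1.

Under constant rank, $(\partial\Psi/\partial G)^+$ is smooth, so the entries of $A^+$ belong to $H^2$. Parts (i) and (ii) of Assumption 3 involve only the kernels of $S_\lambda$ and the level sets of $m$. They may therefore be checked with $\mathbf Y=H^2$, into which $m$ is also continuously differentiable. In that space
$$\{Ah:h\in H^2\}=\{y\in H^2:(I-AA^+)y=0\}$$
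is closed. Adding the finite-dimensional space $\{Ca\}$ preserves closedness. Proposition 4.1 then gives Assumption 3.

The kernel of $S_\lambda$ consists of the pairs
$$\big(a,\ -A^+Ca+(I-A^+A)u\big),\qquad\Sigma a=0,\quad u\in H^2 .$$
The functional $r_\lambda$ vanishes on all of them iff $e_1^\top\{I-A^+(q)A(q)\}=0$ and $e_1^\top A^+(q)C(q)a=0$ for every $a\in\mathcal N(\Sigma)$. These are the two row space conditions, and Theorem 4.2 gives (ii). ∎

**Proof of Proposition 6.2.** In both models $\|S_\lambda b\|^2=\sum_j16^{-j}b_j^2$. The information operators therefore agree, and $\Pi_\lambda=0$. Model A is linear and injective.

In model B, $\|S_\lambda-S_{\lambda'}\|\le\|\lambda-\lambda'\|$. The $j$th block of the third derivative along $b$ has norm $|b_j|^3$, which with dominated convergence gives Assumption 4. The $j$th block of $m^B$ depends only on $\lambda_j$ and has norm $8^{-j}$, so $m^B$ is continuous from the weak to the norm topology. This gives Assumption 2.

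Adding $\delta_j=2\pi2^{-j}$ to $\lambda_j$ leaves $m^B$ unchanged and raises $\phi$ by $c_j\delta_j$. So $\phi$ is nowhere locally identified, and $\operatorname{diam}\Phi_\delta\ge c_j\delta_j$ whenever $\delta_j\le\delta$. Taking the smallest such $j$ gives both lower bounds.

In case (i), $\sum_j16^jc_j^2<\infty$, so $I_\phi>0$ by the Cauchy–Schwarz inequality. In case (ii), let $\|b\|\le1$ and $\epsilon=\|Sb\|$. Splitting the sum where $4^j\epsilon$ passes one gives
$$|r(b)|\le\sum_j4^{-j/\rho}\min(1,4^j\epsilon)\le C_\rho\,\epsilon^{1/\rho}.$$
Hence $I_{\phi,\rho}>0$. ∎

**Proof of Proposition 6.3.** (i) For $z\in\Lambda_D$ and $b\in B_z$ we have $|z_j|\ge2^{-j}/10$ and $|b_j|\le2\cdot2^{-j}$. Therefore
$$\|S_zb\|^2=9\sum_j|z_j|^4|b_j|^2\ge9\cdot10^{-4}\sum_j16^{-j}|b_j|^2. \tag{9}$$
For $b\ne0$, let $k$ be the least integer with $\frac43 4^{-k}\le\|b\|^2/2$. Then $k\ge1$, $4^{-k}>3\|b\|^2/32$ and $\sum_{j>k}|b_j|^2\le\|b\|^2/2$. The last sum in (9) is thus at least
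$$16^{-k}\|b\|^2/2\ge(3/32)^2\|b\|^6/2 .$$
So $I_3$ is bounded away from zero.

The point $\zeta=\frac12e^{i\pi/3}$ and its rotation $e^{-2\pi i/3}\zeta=\bar\zeta$ are interior to $D$, since $|\zeta-1|^2=3/4<0.81$. Choose an open disc $O$ around $\zeta$ such that $O\subset D\cap\{\operatorname{Im}>0\}$ and $e^{-2\pi i/3}O\subset D\cap\{\operatorname{Im}<0\}$.

For each $n$, the set of $z$ with $2^jz_j\in O$ for some $j\ge n$ is open and dense in $\Lambda_D$. A generic $z$ therefore has $2^jz_j\in O$ for infinitely many $j$. For each such $j$, multiplying $z_j$ by $e^{-2\pi i/3}$ gives a different point of $\Lambda_D$ with the same cubes, at distance at most $2\cdot2^{-j}$. So $z$ is not locally identified.

(ii) By (9) and the Cauchy–Schwarz inequality, $|\sum_j8^{-j}\operatorname{Im}b_j|\le C\|S_\lambda b\|$ for an absolute constant $C$. The first coordinate of $S_\lambda b$ is $b_\theta-\sum_j8^{-j}\operatorname{Im}b_j$. Hence $|b_\theta|\le(1+C)\|S_\lambda b\|$, and $I_\theta$ is bounded away from zero.

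Each rotation in part (i) changes $\sum_j8^{-j}\operatorname{Im}z_j$ by a nonzero amount, which tends to zero as $j\to\infty$. Changing $\theta$ by the same amount leaves $m$ unchanged. So generically $\theta$ is not locally identified. ∎
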